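\documentclass[a4paper,10pt]{amsart}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\T}{\top}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\oZ}{\bar Z}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\be}{\bs e}
\newcommand{\bg}{\bs g}
\newcommand{\bh}{\bs h}
\newcommand{\bp}{\bs p}
\newcommand{\br}{\bs r}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
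\newcommand{\bw}{\bs w}
\newcommand{\bx}{\bs x}
\newcommand{\brho}{\bs\rho}

\title[Lotka-Volterra equilibria by Gaussian comparison]{Equilibria of large Lotka-Volterra systems\\ with GOE interactions:\\ a short proof by Gaussian comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Lotka-Volterra system of $N$ species whose interaction matrix is a GOE matrix divided by $\kappa\sqrt N$, with $\kappa>2$. The growth rates are nonnegative and independent of the interactions, and their empirical distribution converges almost surely, in quadratic Wasserstein distance, to a law other than $\delta_0$. Akjouj, Hachem, Ma\"ida and Najim obtained the almost sure limit of the empirical distribution of the stable equilibrium by analysing an Approximate Message Passing algorithm. We give a short proof of their theorem, with the same assumptions and conclusions, in which no algorithm appears. The equilibrium maximizes a concave quadratic function. The Sudakov-Fernique inequality bounds this function on the vectors that have the wrong empirical distribution. A matching lower bound on its maximum comes from a single Gaussian interpolation, which is monotone up to a vanishing error.
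\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Large Lotka-Volterra systems and their equilibrium}
The Lotka-Volterra (LV) model describes the abundances $\bx_N(t)\in\RR_+^N$ of $N$ species by
\begin{equation}\label{eq:LV}
\frac{d\bx_N}{dt}(t)=\bx_N(t)\odot\bigl(\br_N-(I_N-\Sigma_N)\bx_N(t)\bigr),\qquad \bx_N(0)\in(0,\infty)^N .
\end{equation}
Here $\odot$ is the entrywise product, $\br_N\in\RR_+^N$ collects the growth rates and $\Sigma_N$ is the interaction matrix. If $\|\Sigma_N\|<1$, all trajectories tend to the same equilibrium $\bx_N^\star=(x_i^\star)$, at which some species may be extinct. For random $\Sigma_N$ and large $N$, one would like to know the distribution of the abundances,
\[
\mu^{\bx_N^\star}=\frac1N\sum_{i=1}^N\delta_{x_i^\star}.
\]

Bunin \cite{bunin} and Galla \cite{galla} predicted its limit by methods of statistical physics. Akjouj, Hachem, Ma\"ida and Najim \cite[Theorem~1]{ahmn} proved the prediction when $\Sigma_N$ is a matrix of the Gaussian Orthogonal Ensemble (GOE), scaled to have limiting norm less than one. The aim of this article is to give a simpler proof of their theorem.

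\subsection*{Linear complementarity and Approximate Message Passing}
In \cite{ahmn}, $\bx_N^\star$ is viewed as the solution of a Linear Complementarity Problem (LCP) and is approximated by the $k$th iterate of an Approximate Message Passing (AMP) algorithm. The joint law of the iterates is given by the Density Evolution theorem \cite{bayati,bolthausen}, whose proof is a long induction with repeated Gaussian conditioning. An argument of Montanari and Richard \cite{mr} shows that consecutive iterates align. A perturbation bound for the LCP \cite{chen} then transfers the result to $\bx_N^\star$, as $N\to\infty$ and then $k\to\infty$.

The other proofs that we know of also go through AMP, see \cite{hachem} for sparse matrices and \cite{ghn} for elliptic ones. For a different question, the free energy of an LV system with noise, spin glass techniques are used in \cite{gh}.

\subsection*{Gaussian comparison}
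Since $\Sigma_N$ is symmetric, a multiple of $\bx_N^\star$ maximizes a concave quadratic function $H$ on $\RR_+^N$. We show that the maximum of $H$ is asymptotically at least an explicit constant $\psi^\star$, whereas $H$ stays strictly below $\psi^\star$ on bounded sets of vectors whose empirical distribution is far from the predicted one.

This way of locating an optimizer is borrowed from the literature on the convex Gaussian min-max theorem \cite{stojnic,toh,mm}. That theorem and its recent matrix version \cite{gmh} concern bilinear forms in a matrix with independent entries, rather than quadratic forms in a GOE matrix. For the latter, the Sudakov-Fernique inequality still gives an upper bound. We use it as Montanari and Richard \cite{mr} did for nonnegative principal component analysis. Their matching lower bound, however, was obtained by AMP.

The new ingredient here is a direct lower bound, Proposition~\ref{prop:lower}. We restrict $H$ to a convex set inside a ball of radius $s$, and we gradually replace its \emph{whole} quadratic part, self-interaction included, by a Gaussian linear term. The problem stays concave along the way. Up to a nonnegative term and a vanishing error, the derivative of the mean optimal value is a positive multiple of the mean of
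\[
\bigl(s^2-\|\bu\|^2\bigr)\Bigl(\frac\kappa2-\frac1N\tr J\Bigr),
\]
where $\bu$ is the maximizer and $J$ its Jacobian with respect to the linear term. The first factor is nonnegative by construction. For $\kappa>2$, so is the second, because $J$ is dominated by the resolvent of the GOE matrix. Neither factor has to be computed or shown to concentrate.

Interpolating between a quadratic and a linear Gaussian field is Guerra's method \cite{guerra}, and the use of convexity to validate replica symmetric formulas goes back at least to Shcherbina and Tirozzi \cite{st}. For bilinear min-max problems, an interpolation of optimal values with an added quadratic term appears in \cite{frozen}. There the added term is tuned to the limiting response of the system, whereas we only use an inequality on the response.

\subsection*{Random matrix model and scope}
We prove all three parts of \cite[Theorem~1]{ahmn}. The argument uses both the symmetry and the Gaussian law of $\Sigma_N$. The Wishart and non-Gaussian variants also stated in \cite{ahmn} are not treated here.

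\subsection*{Outline of the article}
Section~\ref{sec:main} states the theorem and the classical facts that we use. The proof occupies Section~\ref{sec:proof}. Two standard deterministic statements are proved in Appendix~\ref{app}.

\subsection*{Main notations}
Vectors are in bold, $(\be_i)$ is the canonical basis of $\RR^N$ and $\ps{\bu,\bv}=\bu^\T\bv$. The positive part $\bu_+$ and the relation $\bu\succcurlyeq0$ are understood entrywise. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $Q>0$ if $Q$ is symmetric positive definite. The law of $X$ is $\cL(X)$. For $\bu\in\RR^N$, we set
\[
\mu^{\bu}=\frac1N\sum_{i=1}^N\delta_{u_i}\qquad\text{and}\qquad\nu^{\bu}=\mu^{\sqrt N\bu}.
\]

\section{Problem statement, assumptions, and main result}\label{sec:main}

\subsection{Equilibria and Wasserstein space}
An equilibrium of \eqref{eq:LV} is \emph{globally stable} if it is Lyapunov stable in $\RR_+^N$ and attracts every trajectory started in $(0,\infty)^N$.

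Let $\cP_2(\RR^d)$ be the space of probability measures on $\RR^d$ with a finite second moment. Its distance $d_2(\mu,\nu)$ is the infimum of $(\EE\|X-Y\|^2)^{1/2}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Convergence for $d_2$ amounts to weak convergence together with convergence of the second moments \cite[Theorem~6.9]{villani}, and it is preserved by Lipschitz maps. The measure $\nu^{\bu}$ has second moment $\|\bu\|^2$, and matching the coordinates gives
\begin{equation}\label{eq:d2}
d_2(\nu^{\bu},\nu^{\bv})\le\|\bu-\bv\| .
\end{equation}

\begin{assumption}\label{ass:r}
For each $N$, the random vector $\br_N\succcurlyeq0$ is independent of $\Sigma_N$. Almost surely, $\mu^{\br_N}\to\bar\mu$ in $\cP_2(\RR)$, where $\bar\mu\neq\delta_0$ is a deterministic probability measure on $\RR_+$.
\end{assumption}

\subsection{The GOE model}

\begin{assumption}\label{ass:goe}
We have $\Sigma_N=A_N/(\kappa\sqrt N)$, where $A_N$ has the law of $(X_N+X_N^\T)/\sqrt2$ and $X_N$ is an $N\times N$ matrix of independent $\cN(0,1)$ variables.
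\end{assumption}

\begin{assumption}\label{ass:kappa}
We have $\kappa>2$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{ahmn}}]\label{th:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\bar r\ge0$ be square integrable with $\cL(\bar r)\ne\delta_0$, and let $\oZ\sim\cN(0,1)$ be independent of $\bar r$. For every $\kappa>\sqrt2$, the system
\begin{equation}\label{sys}
\kappa=\delta+\frac\gamma\delta,\qquad
\sigma^2=\frac1{\delta^2}\,\EE(\sigma\oZ+\bar r)_+^2,\qquad
\gamma=\PP(\sigma\oZ+\bar r>0)
\end{equation}
has exactly one solution $(\delta,\sigma,\gamma)$ in $(1/\sqrt2,\infty)\times(0,\infty)\times(0,1)$.

\item Let $\br_N\succcurlyeq0$. Under Assumptions~\ref{ass:goe} and~\ref{ass:kappa}, almost surely $\|\Sigma_N\|<1$ for all large $N$. Whenever $\|\Sigma_N\|<1$, the solutions of \eqref{eq:LV} exist for all $t\ge0$ and there is a globally stable equilibrium $\bx_N^\star$. Otherwise, put $\bx_N^\star=0$.

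\item Under Assumptions~\ref{ass:r}, \ref{ass:goe} and~\ref{ass:kappa}, $\mu^{\bx_N^\star}$ is a $\cP_2(\RR)$-valued random variable, and
\[
(a.s.)\qquad\mu^{\bx_N^\star}\xrightarrow[N\to\infty]{\cP_2(\RR)}\cL\Bigl((1+\gamma/\delta^2)(\sigma\oZ+\bar r)_+\Bigr),
\]
where $(\delta,\sigma,\gamma)$ is given by (i) with $\cL(\bar r)=\bar\mu$.
\end{enumerate}
\end{theorem}

\subsection{Classical tools}
Apart from basic analysis and probability, the proof uses four textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:wigner} \emph{GOE spectrum} \cite{bai}. Almost surely, $\|A_N/\sqrt N\|\to2$ and the spectral measure of $A_N/\sqrt N$ tends weakly to the semicircle law. Hence, for $\kappa>2$,
\[
(a.s.)\qquad\frac1N\tr\Bigl(\kappa I_N-\frac{A_N}{\sqrt N}\Bigr)^{-1}\longrightarrow\frac{\kappa-\sqrt{\kappa^2-4}}2<1 .
\]
\item\label{F:ibp} \emph{Integration by parts.} If $\xi\sim\cN(0,v)$ and $F$ is Lipschitz, then $\EE\,\xi F(\xi)=v\,\EE F'(\xi)$.
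\item\label{F:sf} \emph{Sudakov-Fernique inequality} \cite[Theorem~2.2.3]{adler}. Let $H$ and $G$ be continuous Gaussian processes on a compact set $S\subset\RR^N$, with the same mean function. If $\Var(H(\bu)-H(\bv))\le\Var(G(\bu)-G(\bv))$ for all $\bu,\bv\in S$, then $\EE\max_SH\le\EE\max_SG$.
\item\label{F:conc} \emph{Concentration} \cite[Theorem~5.6]{blm}. If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\PP(|F-\EE F|>t)\le2e^{-t^2/(2\ell^2)}$ for all $t>0$.
\end{enumerate}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\subsection{Outline of the proof}

\subsubsection*{Step 1} System \eqref{sys} is the critical point equation of a strictly concave function $\psi$ of one variable (Section~\ref{sec:system}). This gives (i).

\subsubsection*{Step 2} Up to scaling, the equilibrium is the maximizer of a concave quadratic function $H$ on $\RR_+^N$ (Section~\ref{sec:max}). This gives (ii).

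\subsubsection*{Step 3} An interpolation bounds the maximum of $H$ from below in terms of the maximum of a linear function (Section~\ref{sec:lower}).

\subsubsection*{Step 4} This lower bound tends to $\max\psi$, a level that vectors with the wrong empirical distribution do not reach (Section~\ref{sec:end}). This gives (iii).

\subsection{Existence and uniqueness for system \eqref{sys}}\label{sec:system}
For $q\ge0$, let
\[
f(q)=\EE(\sqrt q\,\oZ+\bar r)_+^2\qquad\text{and}\qquad\psi(q)=\sqrt{qf(q)}-\frac{\kappa q}2 .
\]
Both functions are continuous. For $q>0$, let
\[
\delta(q)=\sqrt{f(q)/q}=\bigl(\EE(\oZ+\bar r/\sqrt q)_+^2\bigr)^{1/2}\qquad\text{and}\qquad\gamma(q)=\PP(\oZ+\bar r/\sqrt q>0).
\]
Since $\bar r\ge0$ and $\PP(\bar r>0)>0$, we have $\delta(q)>1/\sqrt2$, and $\gamma(q)\in(0,1)$ is strictly decreasing in $q$. By \ref{F:ibp}, $f'(q)=q^{-1/2}\,\EE\,\oZ(\sqrt q\,\oZ+\bar r)_+=\gamma(q)$. Thus $f$ is strictly concave, and
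\[
2\psi'(q)=\delta(q)+\frac{\gamma(q)}{\delta(q)}-\kappa .
\]
System \eqref{sys} therefore says exactly that $\delta=\delta(\sigma^2)$, $\gamma=\gamma(\sigma^2)$ and $\psi'(\sigma^2)=0$.

On $(0,\infty)$, the function $2\sqrt{qf(q)}=\min_{a>0}\,(aq+f(q)/a)$ is an attained minimum of strictly concave functions, so $\psi$ is strictly concave. As $q\to0$, we have $\delta(q)\to\infty$ and $\psi'(q)\to\infty$. As $q\to\infty$, we have $\delta(q)\to1/\sqrt2$ and $\gamma(q)\to1/2$, so $2\psi'(q)\to\sqrt2-\kappa<0$. Hence $\psi'$ has exactly one zero, which proves Theorem~\ref{th:main}-(i). Moreover,
\begin{equation}\label{eq:psi}
\sigma^2\text{ is the only maximizer of }\psi\text{ on }[0,\infty),\qquad\psi^\star:=\psi(\sigma^2)=\delta\sigma^2-\frac{\kappa\sigma^2}2 .
\end{equation}

\subsection{Characterization of $\bx_N^\star$ as a maximizer}\label{sec:max}
Let $K\subset\RR^N$ be nonempty, closed and convex. For $Q>0$ and $\bh\in\RR^N$, denote by $\bp_K(Q,\bh)$ the unique maximizer of $\ps{\bh,\bu}-\frac12\bu^\T Q\bu$ over $\bu\in K$.

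\begin{lemma}\label{lem:p}
Write $\bp=\bp_K(Q,\bh)$. For all $Q'>0$ and $\bh'\in\RR^N$,
\begin{equation}\label{eq:lip}
\|\bp_K(Q',\bh')-\bp\|\le\|Q'^{-1}\|\,\bigl(\|\bh'-\bh\|+\|Q'-Q\|\,\|\bp\|\bigr).
\end{equation}
In particular $\bp_K$ is locally Lipschitz, hence differentiable almost everywhere by Rademacher's theorem. At a point of differentiability, the Jacobian $J=\partial\bp_K/\partial\bh$ satisfies, for every vector $\bv$ and every symmetric matrix $B$,
\begin{equation}\label{eq:J}
0\le\bv^\T J\bv\le\bv^\T Q^{-1}\bv\qquad\text{and}\qquad\frac d{dt}\Big|_{t=0}\bp_K(Q-tB,\bh)=JB\bp .
\end{equation}
\end{lemma}

\begin{proposition}[{see \cite[Chapter~3]{takeuchi}}]\label{prop:lyap}
If $\Sigma_N$ is symmetric and $\|\Sigma_N\|<1$, then the solutions of \eqref{eq:LV} exist for all $t\ge0$, and $\bx_N^\star=\bp_{\RR_+^N}(I_N-\Sigma_N,\br_N)$ is a globally stable equilibrium.
\end{proposition}

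Both statements are proved in Appendix~\ref{app}. Since $\|\Sigma_N\|\to2/\kappa<1$ almost surely, Theorem~\ref{th:main}-(ii) follows. By \eqref{eq:lip} and \eqref{eq:d2}, $\mu^{\bx_N^\star}$ depends continuously on $(\Sigma_N,\br_N)$ on the open set $\{\|\Sigma_N\|<1\}$. It is constant outside this set, so it is a $\cP_2(\RR)$-valued random variable.

From now on, Assumptions~\ref{ass:goe} and~\ref{ass:kappa} are in force. Dropping the index $N$, we set
\[
W=\frac{A_N}{\sqrt N},\qquad M=\kappa I_N-W,\qquad\brho=\frac{\br_N}{\sqrt N},\qquad H(\bu)=\ps{\brho,\bu}-\frac12\bu^\T M\bu .
\]
As $M=\kappa(I_N-\Sigma_N)$, the vector $\bu^\star=\bx_N^\star/(\kappa\sqrt N)$ maximizes $H$ on $\RR_+^N$ whenever $\|\Sigma_N\|<1$. As $\kappa/\delta=1+\gamma/\delta^2$, the convergence in (iii) is equivalent to
\begin{equation}\label{eq:goal}
(a.s.)\qquad d_2(\nu^{\bu^\star},\nu^\star)\longrightarrow0,\qquad\text{where}\quad\nu^\star=\cL\bigl((\sigma\oZ+\bar r)_+/\delta\bigr).
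\end{equation}

\subsection{A lower bound by interpolation}\label{sec:lower}
Let $Z_1,Z_2,\dots$ be independent $\cN(0,1)$ variables, independent of everything else, and let $\bg=(Z_1,\dots,Z_N)^\T/\sqrt N$.

\begin{proposition}\label{prop:lower}
Let $\kappa>2$. There is a sequence $\alpha_N\to0$, depending only on $\kappa$, with the following property. For every deterministic $\brho\in\RR^N$, every $s>0$ and every closed convex set $K$ with $0\in K\subset\{\|\bu\|\le s\}$,
\[
\EE\max_KH\ \ge\ (1-\alpha_N)\,\EE\max_{\bu\in K}\ps{\brho+s\bg,\bu}-\frac{\kappa s^2}2-\alpha_Ns^2 .
\]
\end{proposition}

\begin{proof}
\emph{A cutoff.} Let $m=\frac1N\tr M^{-1}$ if $M>0$, and $m=\infty$ otherwise. Since $\kappa/2>1$, we can fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[\kappa/2,\infty]$. Put $\eta=\chi(m)$. When $M>0$ we have
\begin{equation}\label{eq:m}
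\|M^{-1}\|\le Nm .
\end{equation}
So $\eta$ vanishes unless all the eigenvalues of $M$ exceed $2/(\kappa N)$, and it is a smooth function of $W$ with bounded gradient. By \ref{F:wigner} and dominated convergence,
\[
\alpha_N:=\EE\bigl[1-\eta+\kappa^2|\chi'(m)|\bigr]\longrightarrow0 .
\]

\emph{The interpolation.} For $\theta\in[0,\pi/2]$, let
\[
H_\theta(\bu)=\ps{\brho+s\cos\theta\,\bg,\bu}+\frac{\sin\theta}2\bigl(\kappa s^2-\bu^\T M\bu\bigr),\qquad\phi(\theta)=\EE\bigl[\eta\max_KH_\theta\bigr].
\]
The maxima are nonnegative because $0\in K$, and $\eta$ is independent of $\bg$. Therefore
\[
\phi(0)\ge(1-\alpha_N)\,\EE\max_{\bu\in K}\ps{\brho+s\bg,\bu}\qquad\text{and}\qquad\phi(\pi/2)\le\EE\max_KH+\frac{\kappa s^2}2 .
\]
On $K$ we have the integrable bound $|\partial_\theta H_\theta|\le s^2(\|\bg\|+\|W\|+\kappa)$, so $\phi$ is Lipschitz. It is thus enough to prove that $\phi'(\theta)\ge-\alpha_Ns^2\cos\theta$ for $0<\theta<\pi/2$.

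For such $\theta$ and for $M>0$, the maximizer of $H_\theta$ on $K$ is
\[
\bu=\bu_\theta=\bp_K\Bigl(M,\frac{\brho+s\cos\theta\,\bg}{\sin\theta}\Bigr).
\]
It is continuous in $\theta$, and $\max_KH_{\theta'}-\max_KH_\theta$ lies between the values of $H_{\theta'}-H_\theta$ at $\bu_\theta$ and at $\bu_{\theta'}$. Hence $\max_KH_\theta$ has derivative $(\partial_\theta H_\theta)(\bu)$, and by dominated convergence
\begin{equation}\label{eq:phi1}
\phi'(\theta)=-s\sin\theta\,\EE\bigl[\eta\ps{\bg,\bu}\bigr]+\frac{\cos\theta}2\,\EE\bigl[\eta\,\bu^\T W\bu\bigr]+\frac{\kappa\cos\theta}2\,\EE\bigl[\eta\,(s^2-\|\bu\|^2)\bigr].
\end{equation}

\emph{Integration by parts.} Fix $N$ and $\theta$. The functions $\eta u_i$ and $\eta u_iu_j$ of $(W,\bg)$, extended by zero where $\eta=0$, are Lipschitz by \eqref{eq:lip}, \eqref{eq:m} and the bound $\|\bu\|\le s$. The argument of $\bp_K$ has a density, so almost surely on $\{M>0\}$ it is a point of differentiability. Let $J$ be the Jacobian of Lemma~\ref{lem:p} at this point. By \ref{F:ibp},
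\begin{equation}\label{eq:ibp1}
\EE\bigl[\eta\ps{\bg,\bu}\bigr]=\frac{s\cos\theta}{N\sin\theta}\,\EE[\eta\tr J].
\end{equation}
Let $D_{ij}=D_{ji}$ be the derivative with respect to $W$ in the direction $\be_i\be_j^\T+\be_j\be_i^\T$. The variance of $W_{ij}$ is $1/N$ for $i\ne j$ and $2/N$ for $i=j$, so in both cases \ref{F:ibp} reads $\EE[W_{ij}F]=\frac1N\EE[D_{ij}F]$. By \eqref{eq:J} and the definition of $\eta$,
\[
D_{ij}u_i=J_{ii}u_j+J_{ij}u_i\qquad\text{and}\qquad D_{ij}\eta=\frac2N\chi'(m)(M^{-2})_{ij}.
\]
Take $F=\eta u_iu_j$ and sum over $i,j$. Since $\sum_{i,j}D_{ij}(u_iu_j)=2\sum_{i,j}u_jD_{ij}u_i$, we get
\begin{equation}\label{eq:ibp2}
\frac12\EE\bigl[\eta\,\bu^\T W\bu\bigr]=\frac1N\EE\bigl[\eta\,(\|\bu\|^2\tr J+\bu^\T J\bu)\bigr]+\frac1{N^2}\EE\bigl[\chi'(m)\|M^{-1}\bu\|^2\bigr].
\end{equation}
Substituting \eqref{eq:ibp1} and \eqref{eq:ibp2} in \eqref{eq:phi1} yields
\[
\frac{\phi'(\theta)}{\cos\theta}=\EE\Bigl[\eta\,\bigl(s^2-\|\bu\|^2\bigr)\Bigl(\frac\kappa2-\frac{\tr J}N\Bigr)\Bigr]+\frac1N\EE\bigl[\eta\,\bu^\T J\bu\bigr]+\frac1{N^2}\EE\bigl[\chi'(m)\|M^{-1}\bu\|^2\bigr].
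\]
Wherever $\eta\neq0$, \eqref{eq:J} gives $\frac1N\tr J\le m\le\kappa/2$ and $\bu^\T J\bu\ge0$. As $\|\bu\|\le s$, the first two terms are nonnegative. Wherever $\chi'(m)\ne0$, \eqref{eq:m} gives $\|M^{-1}\bu\|\le N\kappa s/2$. The third term is therefore at least $-\alpha_Ns^2$, as required.
\end{proof}

\subsection{From the optimal value to the empirical distribution}\label{sec:end}
Fix $R>\max\bigl(\sigma,\,2(\EE\bar r^2)^{1/2}/(\kappa-2)\bigr)$ and $0<\varepsilon\le\sigma$, and define the deterministic sets
\[
K=\{\bu\succcurlyeq0:\|\bu\|\le\sigma\},\qquad S=\{\bu\succcurlyeq0:\|\bu\|\le R,\ d_2(\nu^{\bu},\nu^\star)\ge\varepsilon\}.
\]
The set $S$ is compact by \eqref{eq:d2}. It contains $0$ because $d_2(\delta_0,\nu^\star)=\sigma$.

\begin{proposition}\label{prop:gap}
If the vectors $\br_N$ are deterministic and $\mu^{\br_N}\to\bar\mu$ in $\cP_2(\RR)$, then
\[
\limsup_{N\to\infty}\EE\max_SH\ <\ \psi^\star\ \le\ \liminf_{N\to\infty}\EE\max_KH .
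\]
\end{proposition}

\begin{proof}
Almost surely, $\frac1N\sum_i\delta_{(r_i,Z_i)}\to\cL(\bar r,\oZ)$ in $\cP_2(\RR^2)$. Indeed, for a bounded continuous $\varphi$, the mean of $\frac1N\sum_i\varphi(r_i,Z_i)$ tends to $\EE\varphi(\bar r,\oZ)$, and the deviation from the mean tends to zero almost surely by Hoeffding's inequality and the Borel-Cantelli lemma. Countably many $\varphi$ determine weak convergence, and the second moments converge by the law of large numbers. On this almost sure event, $\|\bg\|\to1$ and, for every $s\ge0$, the vector $\bv_s=(\brho+s\bg)_+$ satisfies
\begin{equation}\label{eq:lln}
\nu^{\bv_s}\xrightarrow[N\to\infty]{\cP_2(\RR)}\cL\bigl((s\oZ+\bar r)_+\bigr),\qquad\|\bv_s\|^2\longrightarrow f(s^2).
\end{equation}

\emph{Lower bound.} We have $\max_{\bu\in K}\ps{\brho+\sigma\bg,\bu}=\sigma\|\bv_\sigma\|$. Proposition~\ref{prop:lower} with $s=\sigma$ and Fatou's lemma give
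\[
\liminf_N\EE\max_KH\ge\sigma\sqrt{f(\sigma^2)}-\frac{\kappa\sigma^2}2=\psi^\star .
\]

\emph{Upper bound.} The Gaussian process
\[
G(\bu)=\ps{\brho+\|\bu\|\bg,\bu}-\frac\kappa2\|\bu\|^2
\]
has the same mean as $H$. With $a=\|\bu\|$, $b=\|\bv\|$ and $c=\ps{\bu,\bv}$,
\begin{align*}
\Var(G(\bu)-G(\bv))-\Var(H(\bu)-H(\bv))&=\frac{a^4+b^4-2abc}N-\frac{a^4+b^4-2c^2}{2N}\\
&=\frac{(a^2-b^2)^2+2(ab-c)^2}{2N}\ \ge\ 0 .
\end{align*}
So $\EE\max_SH\le\EE\max_SG$ by \ref{F:sf}. Since $0\le\max_SG\le R\|\brho\|+R^2\|\bg\|$, the variables $\max_SG$ are bounded in $L^2$, hence uniformly integrable. By the reverse Fatou lemma, it suffices to show that $\limsup_N\max_SG<\psi^\star$ on the almost sure event above.

Suppose that this fails at some point of the event. Along a subsequence, there are then vectors $\bu_N\in S$ such that $G(\bu_N)\ge\psi^\star-o(1)$ and $\|\bu_N\|$ converges, say to $s$. Using $\bu_N\succcurlyeq0$, and then the Cauchy-Schwarz inequality and \eqref{eq:lln},
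\[
\psi^\star-o(1)\ \le\ G(\bu_N)\ \le\ \ps{\bv_s,\bu_N}-\frac{\kappa s^2}2+o(1)\ \le\ \psi(s^2)+o(1).
\]
By \eqref{eq:psi}, this forces $s=\sigma$ and $\ps{\bv_\sigma,\bu_N}\to\delta\sigma^2$. As $\|\bv_\sigma\|\to\delta\sigma$, we obtain
\[
\|\bu_N-\bv_\sigma/\delta\|^2\longrightarrow\sigma^2-2\sigma^2+\sigma^2=0 .
\]
Then $d_2(\nu^{\bu_N},\nu^\star)\to0$ by \eqref{eq:d2} and \eqref{eq:lln}, which contradicts $\bu_N\in S$.
\end{proof}

\subsubsection*{End of the proof}
Let $\br_N$ now be random and satisfy Assumption~\ref{ass:r}. Let $T$ be either $K$ or $S$. In the representation of Assumption~\ref{ass:goe}, we have $\frac12\bu^\T W\bu=\bu^\T X_N\bu/\sqrt{2N}$. For fixed $\br_N$, $\max_TH$ is thus a Lipschitz function of the entries of $X_N$, with constant $R^2/\sqrt{2N}$. Applying \ref{F:conc} conditionally on $\br_N$, for each $N$ separately, gives
\[
\PP\Bigl(\bigl|\max_TH-\EE[\max_TH\mid\br_N]\bigr|>t\Bigr)\le2e^{-Nt^2/R^4}.
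\]
By the Borel-Cantelli lemma, the difference tends to zero almost surely. By independence, the conditional expectation is the mean over $A_N$ with $\br_N$ held fixed, and Proposition~\ref{prop:gap} applies to almost every realization of the sequence $(\br_N)$. Hence, almost surely, for all large $N$,
\[
H(\bu^\star)\ge\max_KH>\max_SH,\qquad\text{so that}\qquad\bu^\star\notin S .
\]
On the other hand, $H(\bu^\star)\ge H(0)=0$ implies $(\kappa-\|W\|)\|\bu^\star\|\le2\|\brho\|$. Since $\|W\|\to2$ and $\|\brho\|^2\to\EE\bar r^2$, the choice of $R$ ensures that $\|\bu^\star\|\le R$ for all large $N$. We conclude that, almost surely, $d_2(\nu^{\bu^\star},\nu^\star)<\varepsilon$ for all large $N$. Letting $\varepsilon\to0$ along a sequence proves \eqref{eq:goal}, and with it Theorem~\ref{th:main}.\qed

\appendix
\section{Theorem~\ref{th:main}: the two deterministic statements}\label{app}

\subsection{Proof of Lemma~\ref{lem:p}}
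By concavity, $\bp$ is the only point of $K$ such that
\begin{equation}\label{eq:vi}
\ps{\bh-Q\bp,\bu-\bp}\le0\qquad\text{for all }\bu\in K .
\end{equation}
This condition involves $(Q,\bh)$ only through $\bh-Q\bp$. Therefore
\begin{equation}\label{eq:shift}
\bp_K(Q+B,\bh+B\bp)=\bp\qquad\text{whenever }Q+B>0 .
\end{equation}
Next, let $\bp'=\bp_K(Q,\bh')$. Adding \eqref{eq:vi} at $\bu=\bp'$ to the same inequality with the roles of the two points exchanged, we get
\begin{equation}\label{eq:mono}
(\bp'-\bp)^\T Q(\bp'-\bp)\le\ps{\bh'-\bh,\bp'-\bp}.
\end{equation}
So $\bp_K(Q,\cdot)$ is $\|Q^{-1}\|$-Lipschitz. Applying this to $Q'$, and using \eqref{eq:shift} with $B=Q'-Q$, gives \eqref{eq:lip}.

At a point of differentiability, replacing $B$ by $tB$ in \eqref{eq:shift} and differentiating at $t=0$ gives the second part of \eqref{eq:J}. Taking $\bh'=\bh+t\bv$ in \eqref{eq:mono} and letting $t\to0$ gives $0\le(J\bv)^\T Q(J\bv)\le\bv^\T J\bv$. By the Cauchy-Schwarz inequality,
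\[
(\bv^\T J\bv)^2\le(\bv^\T Q^{-1}\bv)\,(J\bv)^\T Q(J\bv)\le(\bv^\T Q^{-1}\bv)(\bv^\T J\bv),
\]
and the first part of \eqref{eq:J} follows.\qed

\subsection{Proof of Proposition~\ref{prop:lyap}}
We use the classical Lyapunov function of Volterra, as in \cite[Chapter~3]{takeuchi}. Write $\bx^\star=\bx_N^\star$, $Q=I_N-\Sigma_N$ and $\bw=Q\bx^\star-\br_N$. Taking $\bu=\bx^\star+\be_i$ and $\bu=0$ in \eqref{eq:vi} gives the LCP conditions $\bw\succcurlyeq0$ and $\ps{\bw,\bx^\star}=0$. In particular, $\bx^\star$ is an equilibrium.

Let $\Lambda=\{i:x_i^\star>0\}$ and $\mathcal D=\{\bx\succcurlyeq0:x_i>0\text{ for }i\in\Lambda\}$. The set $\mathcal D$ is invariant, since each coordinate of a solution keeps its sign. On $\mathcal D$, the function
\[
V(\bx)=\sum_{i\notin\Lambda}x_i+\sum_{i\in\Lambda}\Bigl(x_i-x_i^\star-x_i^\star\log\frac{x_i}{x_i^\star}\Bigr)
\]
is continuous and nonnegative, and it vanishes only at $\bx^\star$. The sets $\{V\le a\}$, $a>0$, are compact and form a base of neighbourhoods of $\bx^\star$ in $\RR_+^N$. Along a solution in $\mathcal D$,
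\[
\frac{dV}{dt}=\ps{\bx-\bx^\star,\br_N-Q\bx}=-\ps{\bw,\bx}-(\bx-\bx^\star)^\T Q(\bx-\bx^\star)\le-(1-\|\Sigma_N\|)\,\|\bx-\bx^\star\|^2 .
\]
The sets $\{V\le a\}$ are thus forward invariant, which gives global existence and stability. Furthermore $\int_0^\infty\|\bx(t)-\bx^\star\|^2dt<\infty$, so $\bx(t)\to\bx^\star$ along a sequence of times. Being monotone, $V(\bx(t))$ then tends to $0$, and therefore $\bx(t)\to\bx^\star$.\qed

\end{document}
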